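\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asm}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\ud}{\mathrm{d}}

\title{An Elementary Proof of the Saddle Point Reformulation of
Distributionally Robust Optimization with Vector Autoregressive Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dou and Anitescu showed that a Wasserstein robust stochastic program with
vector autoregressive data is equivalent both to its Lagrangian dual and to a
finite convex-concave minimax problem. We prove both equivalences with one
cycle of three inequalities. The cycle is closed by an explicit multiplier, and
the proof invokes no duality, minimax, or separation theorem.
\end{abstract}

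\section{Introduction}

Distributionally robust stochastic optimization (DRSO) chooses a decision by
solving
\[
\inf_{x\in\mathcal D}\ \sup_{F\in\mathcal U}\
\mathbb E_{\mathbf y\sim F}[h(x,\mathbf y)].
\]
Suppose that $\mathcal U$ is a Wasserstein ball around an empirical
distribution and that $h$ is concave in $y$. Then the worst case is obtained by
moving the sample points without splitting their mass. This goes back to
Mohajerin Esfahani and Kuhn \cite{MEK} and to Gao and Kleywegt \cite{GK}. Dou
and Anitescu \cite[Theorem 3.2]{DA} extended it to observations of a vector
autoregression
\begin{equation}\label{eq:var}
\mathbf y_{i+1}=A\mathbf y_i+\boldsymbol\xi_i ,
\end{equation}
in which the matrix $A$ and the noise distribution are both uncertain. Their
theorem identifies three problems: the robust problem, its Lagrangian dual, and
a finite minimax problem. Their proof uses strong duality for moment problems
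\cite{Shapiro}, followed by two applications of Sion's minimax theorem
\cite{Sion}.

Parts of this argument can be replaced by simpler ones from later work. Zhang,
Yang, and Gao \cite{ZYG} identify a very general Wasserstein robust problem
with its dual. They show that the worst-case value is concave in the transport
budget and then apply the biconjugation theorem for the Legendre transform.
Li and Mao \cite[Theorem 1]{LM} reach a finite problem without duality. So do
Chen, Fattahi, and Shafiee \cite[Proposition 1]{CFS}, who disintegrate a
coupling, replace each conditional distribution by its mean, and apply Jensen's
inequality. Each of these arguments links two of the three problems. The
shortest route to the whole theorem that we can assemble from earlier work
therefore combines the conditional mean argument with a duality or minimax
theorem.

This note gives a proof that needs neither ingredient. We show that
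\[
\text{finite value}\ \le\ \text{robust value}\ \le\ \text{dual value}
\ \le\ \text{finite value}.
\]
The first two inequalities are the familiar easy ones, namely feasibility of a
perturbed sample and weak duality (see, e.g., \cite{GK}). For the third, we
write the multiplier as the maximum of a ratio. Verifying it takes two facts: a
continuous function on a compact set attains its maximum, and a local maximum
of a concave function is global. No Slater point is needed. This is useful
under \eqref{eq:var}, where the residuals move with $A$ and may leave the
support set, so that the ambiguity set can be a single point or empty.

Choosing a multiplier as an extremal ratio is an old device. It occurs in the
one-step extension in the Hahn--Banach theorem, in Kneser's proof of the
minimax theorem \cite{Kneser}, and in fractional programming
\cite{Dinkelbach}. The fragility measure of robust satisficing \cite{LSZ} is a
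ratio of the same kind. The statement of Lemma~\ref{lem:mult} below is also
classical, being a special case of the minimax theorem. Our contribution is the
short proof that results from checking the multiplier only locally and using it
to close the cycle.

\section{Model and Robust Formulation}

Let $y_1,\dots,y_n\in\mathbb R^d$ be the observations, and put $m=n-1\ge1$. A
matrix $A$ determines residuals and their empirical distribution,
\[
r_i=y_{i+1}-Ay_i\quad(i\in[m]),\qquad
F_n=\frac1m\sum_{i=1}^m\delta_{r_i}.
\]
We suppress their dependence on $A$. Given an estimate $\hat A$ and radii
$\varepsilon_{2,j}\ge0$, the matrix ranges over the compact convex set
\[
\Omega=\bigl\{A\in\mathbb R^{d\times d}:\
\|A_j-\hat A_j\|\le\varepsilon_{2,j}\text{ for }j\in[d]\bigr\},
\]
where $A_j$ is the $j$th column of $A$. In \cite{DA}, $\hat A$ is the least
squares estimate, but any matrix will do here. The noise takes values in a
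known set $\Xi\subset\mathbb R^d$.

\begin{asm}\label{asm}
The set $\mathcal D$ is convex, and $\Xi$ is nonempty, compact, and convex. The
loss $h:\mathcal D\times\mathbb R^d\to\mathbb R$ is convex in its first
argument, and continuous and concave in its second.
\end{asm}

This is the setting of \cite{DA} without the differentiability of $h$.
Boundedness of $\Xi$ is stated there, while convexity and closedness are left
implicit. We show in \S\ref{s:ex} that neither of the last two can be dropped.

\subsection*{Wasserstein Distance}

\begin{defn}
For Borel probability measures $F,G$ on $\mathbb R^d$, let $\Pi(F,G)$ be the
set of their couplings, and put
\[
d_w^2(F,G)=\inf_{\pi\in\Pi(F,G)}\int\|\xi-r\|^2\,\ud\pi(\xi,r).
\]
\end{defn}

For a budget $\varepsilon_1\ge0$, the ambiguity set is
\[
\mathcal U(A)=\{F:\ F(\Xi)=1,\ d_w^2(F,F_n)\le\varepsilon_1\}.
\]
We do not assume that $r_i\in\Xi$. A supremum or maximum over the empty set is
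$-\infty$.

\section{Problem Formulation and Dual Representation}

The robust problem, numbered (6) in \cite{DA}, is
\begin{equation}\label{eq:robust}
\inf_{x\in\mathcal D}\ \sup_{A\in\Omega}\ \Phi(x,A),\qquad
\Phi(x,A)=\sup_{F\in\mathcal U(A)}\int_\Xi h(x,Ay_n+\xi)\,\ud F(\xi).
\end{equation}
Its dual form, numbered (10) there, is
\begin{equation}\label{eq:dual}
\inf_{x\in\mathcal D}\ \sup_{A\in\Omega}\ \inf_{u\ge0}\ \Psi(x,u,A),
\end{equation}
where
\[
\Psi(x,u,A)=u\varepsilon_1+\max_{\xi_1,\dots,\xi_m\in\Xi}\
\frac1m\sum_{i=1}^m\Bigl[h(x,Ay_n+\xi_i)-u\|\xi_i-r_i\|^2\Bigr].
\]

\subsection*{Reformulation}

We first construct the multiplier.

\begin{lem}\label{lem:mult}
Let $f$ and $g$ be continuous real functions on a compact convex set
$K\subset\mathbb R^k$, with $f$ concave and $g$ convex. Let $t\in\mathbb R$ be
such that $f(z)<t$ whenever $g(z)\le0$. Then there is $u\ge0$ with $f-ug\le t$
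on $K$.
\end{lem}

\begin{proof}
Let $S=\{z\in K: f(z)\ge t\}$. If $S$ is empty, take $u=0$. Otherwise, since
$S$ is compact and $g>0$ on $S$, the maximum
\[
u=\max_{z\in S}\frac{f(z)-t}{g(z)}\ \ge\ 0
\]
is attained at some $z^*$. We have $f-ug\le t$ wherever $g>0$: on $S$ by the
choice of $u$, and off $S$ because $f<t$ there. Equality holds at $z^*$, and
$\{g>0\}$ is a neighborhood of $z^*$ in $K$. Thus $z^*$ is a local maximizer of
the concave function $f-ug$, with value $t$. It is a global maximizer, because
a value above $t$ at some $z\in K$ would force values above $t$ on the whole
segment $(z^*,z]$.
\end{proof}

The main result follows. It is \cite[Theorem 3.2]{DA} with one misprint
corrected: the norm in the transport constraint must be squared, as it is
throughout the proof given there (see \S\ref{s:ex}).

\begin{thm}[Dou and Anitescu]\label{thm:main}
Under Assumption~\ref{asm}, problems \eqref{eq:robust} and \eqref{eq:dual} are
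equivalent to the convex-concave minimax problem
\begin{equation}\label{eq:finite}
\begin{aligned}
\inf_{x\in\mathcal D}\ \max_{A\in\Omega,\ \xi_1,\dots,\xi_m\in\Xi}\quad
&\frac1m\sum_{i=1}^m h(x,Ay_n+\xi_i)\\
\text{s.t.}\quad
&\frac1m\sum_{i=1}^m\|\xi_i-(y_{i+1}-Ay_i)\|^2\le\varepsilon_1 .
\end{aligned}
\end{equation}
That is, the three problems assign the same worst-case value to every
$x\in\mathcal D$, and so have the same optimal value and the same optimal
decisions.
\end{thm}

\begin{proof}
Fix $x$ and $A$, and write $\ell(\xi)=h(x,Ay_n+\xi)$, $\Phi=\Phi(x,A)$, and
$\Psi(u)=\Psi(x,u,A)$. For $z=(\xi_1,\dots,\xi_m)$ in $K=\Xi^m$, put
\[
f(z)=\frac1m\sum_{i=1}^m\ell(\xi_i),\qquad
g(z)=\frac1m\sum_{i=1}^m\|\xi_i-r_i\|^2-\varepsilon_1 .
\]
Then $\Psi(u)=\max_K(f-ug)$. With $V=\max\{f(z):z\in K,\ g(z)\le0\}$, we claim
that
\begin{equation}\label{eq:cycle}
V\ \le\ \Phi\ \le\ \inf_{u\ge0}\Psi(u)\ \le\ V .
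\end{equation}

\emph{First inequality.} If $g(z)\le0$, the coupling
$\frac1m\sum_i\delta_{(\xi_i,r_i)}$ shows that
$F=\frac1m\sum_i\delta_{\xi_i}$ lies in $\mathcal U(A)$, and
$\int\ell\,\ud F=f(z)$.

\emph{Second inequality.} Let $F\in\mathcal U(A)$ and $u\ge0$. For
$r\in\{r_1,\dots,r_m\}$, put
$\varphi(r)=\max_{\xi\in\Xi}[\ell(\xi)-u\|\xi-r\|^2]$. Integrate
$\ell(\xi)\le\varphi(r)+u\|\xi-r\|^2$ against $\pi\in\Pi(F,F_n)$ and take the
infimum over $\pi$. This gives
\[
\int\ell\,\ud F\ \le\ \frac1m\sum_{i=1}^m\varphi(r_i)+u\varepsilon_1
\ =\ \Psi(u).
\]

\emph{Third inequality.} For every real $t>V$, Lemma~\ref{lem:mult} gives
$u\ge0$ with $\Psi(u)\le t$. Let $t\downarrow V$; the case $V=-\infty$ is
included.

Equality therefore holds throughout \eqref{eq:cycle}, and taking the supremum
over $A\in\Omega$ proves the equivalence. Finally, $Ay_n+\xi_i$ and
$\xi_i-(y_{i+1}-Ay_i)$ are affine in $(A,z)$. Hence the inner feasible set of
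\eqref{eq:finite}, which does not depend on $x$, is compact and convex, and the
objective is convex in $x$ and continuous and concave in $(A,z)$. In
particular, the inner maximum is attained whenever that set is nonempty.
\end{proof}

By the first step of the proof, an inner maximizer $(A,\xi_1,\dots,\xi_m)$ of
\eqref{eq:finite} gives a worst-case pair
$\bigl(A,\frac1m\sum_i\delta_{\xi_i}\bigr)$ for \eqref{eq:robust}. The cycle
also gives the identity $\Phi(x,A)=\inf_{u\ge0}\Psi(x,u,A)$ of
\cite[Theorem 3.1]{DA}. This infimum is attained if $g(z)<0$ for some $z\in K$,
since $\Psi$ is Lipschitz in $u$ and $\Psi(u)\ge f(z)-ug(z)\to\infty$ as
$u\to\infty$.

\section{Examples}\label{s:ex}

The following examples are not needed for the proof. They explain the places
where our statements differ in wording from those of \cite{DA}. In all of them,
$d=1$, $(y_1,y_2,y_3)=(1,1,-1)$, $h(x,y)=y$, and $\varepsilon_{2,1}=0$. The
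least squares estimate is $\hat A=0$, so $\Omega=\{0\}$ and
$(r_1,r_2)=(1,-1)$.

\subsection{The Squared Norm}

Let $\Xi=[-2,2]$ and $\varepsilon_1=1/4$. By the Cauchy--Schwarz inequality, it
is optimal in \eqref{eq:finite} to shift both residuals by $1/2$, so the robust
value is $1/2$. With the unsquared constraint printed in \cite[(11)]{DA}, the
value is $1/4$.

The printed problem is instead the exact reformulation for the $1$-Wasserstein
distance. Our proof covers this version too. It uses only continuity and
convexity of $\|\cdot\|^2$, so it remains valid when $\|\cdot\|^2$ is replaced
everywhere by $\|\cdot\|^p$ with $1\le p<\infty$.

\subsection{The Support Set}

Convexity is needed. Let $\Xi=\{-1,1\}$ and $\varepsilon_1=1$. Moving either
residual to the other point costs $2$, so $V=0$. But
$\frac34\delta_1+\frac14\delta_{-1}$ lies in $\mathcal U(0)$, so $\Phi\ge1/2$.

Closedness is needed, even if maxima are read as suprema. Let $\Xi=(-1/2,1/2)$
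and $\varepsilon_1=1/4$. Every $F$ with $F(\Xi)=1$ satisfies
$d_w^2(F,F_n)\ge\int(1-|\xi|)^2\,\ud F>1/4$, so $\Phi=-\infty$. But letting
$(\xi_1,\xi_2)\to(1/2,-1/2)$ shows that $\Psi(u)\ge0$ for every $u\ge0$.

\subsection{Dual Attainment}

Let $\Xi=[-2,1/2]$ and $\varepsilon_1=1/8$. The only point with $g\le0$ is
$(1/2,-1)$, so $V=-1/4$. For every $u\ge0$, however,
\[
\Psi(u)=-\frac14+\frac12\max_{-1\le s\le3/2}(s-us^2)>-\frac14 .
\]
Thus the minimum over $u$ in \cite[Theorem 3.1]{DA} must in general be read as
an infimum, as it is written in \cite[(10)]{DA}. Theorem~\ref{thm:main} applies
to this example without change.

\end{document}
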